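# Breakdown points of recursive U-quantiles of scale

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Breakdown point, incomplete designs, on-line estimator, recursive designs, scale estimation, U-statistics.

*AMS 2020 subject classifications.* Primary 62G35; secondary 62L20.

## Abstract

Hössjer (1997) showed that U-quantiles can be estimated on-line, with arbitrarily small loss of efficiency, from nested designs that grow by a bounded number of index vectors per observation. We show that for scale estimation nesting forces a loss of robustness. We consider quantiles of equally weighted kernel values over data-independent nested designs of size $N(n)$, and the lower limit of their replacement breakdown points.

For the kernel $|x_1-x_2|$ and bounded work per observation, the supremum of this breakdown point is $(3-\sqrt5)/2\approx0.382$, against $1/2$ off-line. For balanced designs with $N(n)\le n^{a+o(1)}$, $1\le a\le2$, the optimum is the root of $2\varepsilon-1+(1-\varepsilon)^a=(1-\varepsilon)^2$, and a fully efficient design attains it. For a single symmetric continuous scale kernel of any order, breakdown point $1/2$ requires $N(n)\ge n^{2-o(1)}$. If several kernels may be mixed, then $1/2$ is attainable with $N(n)=O(n^a)$ for every $a>1$, using kernels whose order depends on $a$. It is never attainable with $a=1$.

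## 1 Introduction

Let $X_1,X_2,\ldots$ be real observations and $h$ a kernel with $m\ge2$ arguments. A design $D_n$ is a set of $N(n)$ vectors $I=(i_1,\ldots,i_m)$ with distinct entries in $[n]=\{1,\ldots,n\}$, chosen without reference to the data. It defines the incomplete U-quantile (IUQ)

$$\tilde\theta_n=\inf\{t;\ H_n(t)>p\},\qquad H_n(t)=\frac1{N(n)}\sum_{I\in D_n}1_{h(X_I)\le t},\tag{1.1}$$

where $0<p<1$ (Hössjer, 1996). Our main example is $h(x_1,x_2)=|x_1-x_2|$. With all pairs and $p=1/4$ this is essentially the estimator $Q_n$ of Rousseeuw and Croux (1993), which combines high efficiency with breakdown point $1/2$.

We call a sequence of designs *nested* if $D_{n-1}\subset D_n$ for all $n$ and $D_n$ is eventually non-empty. Hössjer (1997) studied *recursive and on-line* (RO) designs, which are nested and satisfy $|D_n\setminus D_{n-1}|=O(1)$. For $m=2$ his two examples are:

(D1) all pairs $(i,i+d)$ in $[n]$, with $d$ in a given set of $\gamma$ positive lags;

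(D2) the special case with lags $1,\ldots,\gamma$.

He also introduced the recursion

$$\hat\theta_n=\hat\theta_{n-1}+\frac{M_n}{nb_{n-1}},\qquad M_n=p-\frac1\gamma\sum_{I\in D_n\setminus D_{n-1}}1_{h(X_I)\le\hat\theta_{n-1}}.\tag{1.2}$$

Here $b_n=\max(\rho/\log n,\min(f_n,\nu\log n))$ with constants $\rho,\nu>0$, and $f_n$ is a recursive density estimate for which $nf_n$ is non-decreasing. The efficiencies of both $\tilde\theta_n$ and $\hat\theta_n$ relative to the complete U-quantile tend to one as $\gamma\to\infty$. We ask whether some choice of design, quantile or kernel also recovers the breakdown point.

Earlier work on the choice of design has mainly concerned variances and limit laws (Blom, 1976, Brown and Kildea, 1978, Kong and Zheng, 2021, and Miglioli and Awan, 2025). Breakdown points are known for particular scale estimators based on adjacent observations (Rousseeuw and Hubert, 1996, and Gelper et al., 2009). Ghement et al. (2008) obtain the value $1/2$ from consecutive differences, but they contaminate the error distribution, so that the outliers occur at random times. We know of no earlier bound that covers all nested designs.

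Our bounds concern the number of kernel values in (1.1). They are not running time bounds for algorithms that exploit the ordering of the data, such as those of Croux and Rousseeuw (1992) and Nunkesser (2026).

Section 2 recalls how efficiency depends on the design. The results are stated in Section 3 and proved in Section 4.

## 2 Efficiency of incomplete U-quantiles

In this section $h=|x_1-x_2|$, pairs are written with $i_1<i_2$, and the $X_i$ are i.i.d. with distribution $F$. Let $H_F$ be the distribution function of $|X_1-X_2|$, let $\theta=H_F^{-1}(p)$, and put $g_t(x)=P(|x-X_1|\le t)-H_F(t)$. Statements about efficiency are made under the following condition.

(A) $H_F$ has a positive derivative $h_F(\theta)$ at $\theta$, and $\sigma^2=4Eg_\theta(X_1)^2/h_F(\theta)^2>0$.

The complete U-quantile has asymptotic variance $\sigma^2$ (Serfling, 1984). For (D1), Theorem 1 of Hössjer (1997) gives the asymptotic variance

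$$\sigma^2(\gamma)=\sigma^2+\frac{\sigma_2^2-\sigma^2/2}{\gamma},\qquad \sigma_2^2=\frac{p(1-p)}{h_F(\theta)^2},$$

whatever the lags are.

For a general design, let $\deg_n(i)$ be the number of pairs in $D_n$ that contain $i$. By Hoeffding's decomposition, the linear approximation $(p-H_n(\theta))/h_F(\theta)$ of $\tilde\theta_n-\theta$ has variance

$$\frac{\sigma^2}{n}+\frac{\sigma^2}4\sum_{i=1}^n\Big(\frac{\deg_n(i)}{N(n)}-\frac2n\Big)^2+\frac{\sigma_2^2-\sigma^2/2}{N(n)}.\tag{2.1}$$

We call the design *balanced* if

$$\sum_{i=1}^n\Big|\frac{\deg_n(i)}{N(n)}-\frac2n\Big|\to0.$$

All designs (D1) are balanced. By the Cauchy–Schwarz inequality, so is every design for which (2.1) equals $(1+o(1))\sigma^2/n$.

## 3 Breakdown points

We use kernels of the following kind.

(B) $h:\mathbb R^m\to[0,\infty)$ is continuous, is positive when its arguments are distinct, and satisfies $h(cx_1+b,\ldots,cx_m+b)=c\,h(x_1,\ldots,x_m)$ for $c>0$ and $b\in\mathbb R$.

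Following Donoho and Huber (1983), let $\varepsilon_n$ be the smallest fraction $k/n$ such that, for some sample of $n$ distinct numbers, replacing at most $k$ of them can make $\tilde\theta_n$ arbitrarily large or arbitrarily close to zero. An on-line estimate may be read at any time, so we put

$$\varepsilon^*=\liminf_{n\to\infty}\varepsilon_n.$$

The size of the design is measured by its *growth exponent*

$$\tau=\liminf_{n\to\infty}\frac{\log N(n)}{\log n}.$$

Every RO design has $\tau\le1$. In all upper bounds for $\varepsilon^*$, the level $p=p_n$ may depend on $n$.

For $1\le a\le2$, define $\bar\varepsilon(a)$ and $\varepsilon(a)$ as the unique roots in $(0,1/2]$ of

$$\varepsilon^a=(1-\varepsilon)^2\qquad\text{and}\qquad2\varepsilon-1+(1-\varepsilon)^a=(1-\varepsilon)^2,$$

respectively. Both equal $(3-\sqrt5)/2$ at $a=1$, and both equal $1/2$ only at $a=2$. At $a=3/2$ they are approximately $0.450$ and $0.447$.

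**Theorem 1** *Let $h=|x_1-x_2|$ and $1\le a\le2$.*

*(i) Every nested design with $\tau\le a$ has $\varepsilon^*\le\bar\varepsilon(a)$. In particular, every RO design has $\varepsilon^*\le(3-\sqrt5)/2$.*

*(ii) Every balanced nested design with $\tau\le a$ has $\varepsilon^*\le\varepsilon(a)$.*

*(iii) For $p=(1-\varepsilon(a))^2$ there is a balanced nested design with $\varepsilon^*=\varepsilon(a)$ such that $|D_n\setminus D_{n-1}|$ is $O(n^{a-1})$ if $a>1$ and $O(\log n)$ if $a=1$. Under (A) it satisfies $\sqrt n(\tilde\theta_n-\theta)\xrightarrow{\mathcal L}N(0,\sigma^2)$.*

*(iv) For $p=(3-\sqrt5)/2$ and every $\gamma$, some design (D1) has $\varepsilon^*\ge(3-\sqrt5)/2-2\gamma^{-1/2}$.*

The loss is caused by nesting. Without it, designs whose size exceeds $n$ by an arbitrarily slowly growing factor reach $1/2$. The choice of lags in (iv) also matters, since (D2) gives at most $(\sqrt3-1)/2\approx0.366$ in the limit $\gamma\to\infty$. Both facts are verified after the proof of Theorem 1.

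The recursion (1.2) does not escape the bound.

**Proposition 1** *Consider (1.2) with $h=|x_1-x_2|$, any $p$ and any design (D1). Let $(3-\sqrt5)/2<\varepsilon<1$. Every data sequence can be altered on a set of indices of density at most $\varepsilon$ so that $\hat\theta_n\to\infty$ or $\limsup\hat\theta_n\le0$.*

One may hope to recover $1/2$ with a kernel of higher order. More generally, we may attach a kernel $h_I$ of order $m$ to each vector $I$ and use $h_I(X_I)$ in (1.1). We call the result a *mixed* IUQ.

**Theorem 2** *Let $m\ge2$, let the design be nested, and assume that all kernels satisfy (B).*

*(i) If $\tau\le1$, then every mixed IUQ has $\varepsilon^*\le\frac12-\frac1{16m^2+2}$.*

*(ii) If a single symmetric kernel is used and $\varepsilon^*=1/2$, then $N(n)\ge n^{2-o(1)}$.*

The exponent in (ii) is attained by $Q_n$. Our last result shows that the exponent in (i) is also sharp, and that (ii) does not extend to mixed IUQs. Let $\kappa_0(x)=|x_1-x_2|$, and for $1\le j\le m-1$ let $\kappa_j(x)$ be the $j$th smallest of $|x_1-x_2|,\ldots,|x_1-x_m|$. These kernels satisfy (B). Such neighbour distances also underlie the estimator $S_n$ of Rousseeuw and Croux (1993).

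**Theorem 3** *For every $1<a<2$ there are $m$, $p$, a nested design with $|D_n\setminus D_{n-1}|=O(n^{a-1})$, and kernels $h_I\in\{\kappa_0,\ldots,\kappa_{m-1}\}$ such that the mixed IUQ has $\varepsilon^*=1/2$.*

This is an existence result. The order $m$ is very large, and we make no claim about efficiency. We do not know whether a single non-symmetric kernel can achieve the same, nor the exact optimum for unbalanced designs of pairs when $1<a<2$.

## 4 Proofs

We write $N=N(n)$, and $C,c$ denote positive constants that need not be the same at each occurrence. Lemmas 1 and 2 give the upper bounds. Lemmas 3–5 are used in the constructions.

For distinct non-zero numbers $z_1,\ldots,z_n$ and $A\subset[n]$, let $z^A$ be obtained from $z$ by setting the entries in $A$ to zero. Let $Z_n(A)$ be the fraction of $I\in D_n$ with $h_I(z^A_I)=0$. By (B), it counts every $I$ with all entries in $A$, and no $I$ with at most one entry in $A$.

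**Lemma 1** *We have $\varepsilon^*\le1/2$. Let $\varepsilon<\varepsilon^*$, and let $A_n$ contain the indices $i\le n$ independently, with arbitrary probabilities. The $z_i$ may also be random. Then*

$$\limsup E|A_n|/n\le\varepsilon\ \Longrightarrow\ EZ_n(A_n)\le p_n+o(1),$$

$$\liminf E|A_n|/n\ge1-\varepsilon\ \Longrightarrow\ EZ_n(A_n)\ge p_n-o(1).$$

**Proof.** If $Z_n(A)>p_n$, then $\tilde\theta_n(z^A)=0$, so $|A|\ge n\varepsilon_n$.

If $Z_n(A)\le p_n$, then $\tilde\theta_n(z^A)>0$. Multiply the entries of $z$ outside $A$ by $R$, and call the result $y$. By (B), $\tilde\theta_n(y)/R\to\tilde\theta_n(z^A)$ as $R\to\infty$. Hence $n-|A|\ge n\varepsilon_n$.

Taking $|A|=\lfloor n/2\rfloor$ gives $\varepsilon^*\le1/2$. The other claims follow because $|A_n|/n$ has variance at most $1/n$. □

**Lemma 2** *If $b>\tau$, there is an infinite set of integers $n$ along which*

$$\liminf\frac{N(\lfloor sn\rfloor)}{N(n)}\ge s^b\quad\text{for all }0<s\le1.$$

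**Proof.** This is the device of Pólya peaks. The sequence $N(n)/n^b$ is positive from some $n_0$ on and has lower limit zero. So for infinitely many $n$ it is smaller than all its earlier values from $n_0$ on. For such $n$ we have $N(k)/N(n)\ge(k/n)^b$ whenever $n_0\le k\le n$. □

Suppose now that all kernels are among the $\kappa_j$. We say that $A$ *captures* $I$ in the following cases: $h_I=\kappa_0$ and $i_1,i_2\in A$; or $h_I=\kappa_j$ with $j\ge1$, and $A$ contains $i_1$ and at least $j$ of $i_2,\ldots,i_m$. Let $e_n(A)$ be the number of $I\in D_n$ captured by $A$.

Let $r_n$ be the maximum, over all maps $\pi:[n]\to[n]$, of the number of $I\in D_n$ with $i_l=\pi(i_k)$ for some $k\ne l$. For a design of pairs $i_1<i_2$ we have $r_n\le n$.

**Lemma 3** *If $e_n(A)+r_n\le pN<e_n([n]\setminus A)$ whenever $|A|\le\varepsilon n$, then $\varepsilon_n>\varepsilon$.*

**Proof.** Let $x$ be a sample of distinct numbers with smallest gap $\Delta$, and let $y$ agree with $x$ outside $A$, where $|A|\le\varepsilon n$. If $[n]\setminus A$ captures $I$, then $h_I(y_I)$ is at most the range of $x$. Hence so is $\tilde\theta_n(y)$.

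Let $\pi(i)$ be an index $k$ that minimizes $|y_i-x_k|$. If $h_I(y_I)\le\Delta/5$, then $I$ is captured by a set of at least two of its entries whose $y$-values have diameter less than $\Delta/2$. At most one of these entries lies outside $A$. If none does, $A$ captures $I$. If one does, it is the image under $\pi$ of the others. Thus $NH_n(\Delta/5)\le e_n(A)+r_n\le pN$, and $\tilde\theta_n(y)>\Delta/5$. □

**Lemma 4** *Let $1\le a<2$. Put $L_n=n^{a-1}$ if $a>1$ and $L_n=\log n$ if $a=1$. There is a nested design of pairs in which all degrees $\deg_n(i)$ are $O(L_n)$, and all but $o(n)$ of them are uniformly $(1+o(1))L_n$. Moreover, uniformly in $A\subset[n]$, with $\alpha=|A|/n$,*

$$e_n(A)/N\ge\alpha^2-o(1),\tag{4.1}$$

$$e_n(A)/N\le2\alpha-1+(1-\alpha)^a+o(1)\quad\text{if }\alpha\le1/2.\tag{4.2}$$

**Proof.** Divide the positive integers into consecutive blocks. A block starting at $i$ has size $1+\lfloor(2-a)L_i\rfloor$. Select every pair $i<j$ within a block, and select each other pair $i<j$ independently with probability $(a-1)j^{a-2}$. Let $D_n$ consist of the selected pairs in $[n]$.

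For $i,j\le n$ put

$$q_{ij}=(a-1)\max(i,j)^{a-2}+1_{i,j\text{ in the same block}},\qquad Q(A,A')=\sum_{i\in A,\,j\in A'}q_{ij}.$$

When $a>1$, the first term of $q_{ij}$ has row sum $n^{a-1}-(2-a)i^{a-1}+O(1)$. The second has row sum $(2-a)i^{a-1}+O(1+i^{2a-3})$, except in the last block, where it may be smaller. So all row sums are $O(L_n)$, and all but $o(n)$ are uniformly $(1+o(1))L_n$. This is also clear when $a=1$.

The matrix $(q_{ij})$ differs from the symmetric matrix of selection probabilities by $O(1+i^{2a-3})=o(L_n)$ in total over row $i$. When $a>1$ and $\eta>0$ is fixed, Bernstein's inequality bounds the probability that a degree deviates from its mean by $\eta L_n$ by $2\exp(-cn^{a-1})$. It bounds the probability that $e_n(A)$ deviates by $\eta nL_n$ by $2\exp(-cn^a)$. Take a union bound over the $n$ indices and the $2^n$ sets, and apply the Borel–Cantelli lemma. Almost every realization then has the stated degrees, and

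$$2e_n(A)=Q(A,A)+o(nL_n),\qquad Q(A,[n])=(\alpha+o(1))nL_n\tag{4.3}$$

uniformly in $A$. When $a=1$ there is no randomness, and the same conclusions hold.

There are $\omega_k\ge0$ such that $(a-1)\max(i,j)^{a-2}=\sum_{k\le n}\omega_k1_{i\le k}1_{j\le k}$. Hence $(q_{ij})$ is positive semidefinite, and $Q(A,A)\,Q([n],[n])\ge Q(A,[n])^2$. With (4.3) this gives (4.1).

Next, with $A_k=|A\cap[k]|$,

$$Q(A,[n]\setminus A)\ge\sum_{k\le n}\omega_kA_k(k-A_k).$$

If $|A|\le n/2$, then both $A_k$ and $k-A_k$ are at least $(k-n+|A|)_+$. So every term on the right is smallest when $A$ consists of the last $|A|$ indices. The sum is then

$$(n-|A|)\sum_{j=n-|A|+1}^n(a-1)j^{a-2}=\big(1-\alpha-(1-\alpha)^a+o(1)\big)nL_n.$$

Subtracting this from $Q(A,[n])$ gives (4.2). □

The next lemma provides the weights for the design in Theorem 3. Write $T_j(u)=P(\mathrm{Bin}(m-1,u)\ge j)$.

**Lemma 5** *Let $1<a<2$ and $\delta=(a-1)/2$. Choose $m$ with $m^\delta\ge4/\delta^2$, and put $\lambda=(m-1)/\delta$. There are a polynomial $\Gamma$ with $\Gamma(0)=0$ and numbers $c_j\ge0$ such that*

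$$u\Gamma'(u)-a\Gamma(u)=(1-2u)T_2(u),\tag{4.4}$$

$$\Gamma'(u)=\lambda u+\sum_{j=1}^{m-1}c_jT_j(u).\tag{4.5}$$

**Proof.** We use the Bernstein basis $\binom mku^k(1-u)^{m-k}$, $0\le k\le m$. With independent Bernoulli$(u)$ variables $\xi_i$, the right side of (4.4) is $E(1-2\xi_m)1_{\xi_1+\cdots+\xi_{m-1}\ge2}$. Conditioning on $\xi_1+\cdots+\xi_m$ shows that its coefficients are

$$w_0=w_1=0,\qquad w_2=1-2/m,\qquad w_k=1-2k/m\quad(k\ge3).$$

If $\Gamma$ has coefficients $\Gamma_k$ and $d_k=\Gamma_k-\Gamma_{k-1}$, then $u\Gamma'$ has coefficients $kd_k$. So (4.4) holds if we define $\Gamma_0=\Gamma_1=0$ and $(k-a)\Gamma_k=k\Gamma_{k-1}+w_k$ for $k\ge2$. Taking differences,

$$(k-a)(d_k-d_{k-1})=2\delta d_{k-1}+w_k-w_{k-1},\qquad k\ge2.$$

Notice that $m\ge8/\delta$. We have $d_1=0$ and $d_2\ge1/2$, while $w_k-w_{k-1}\ge-4/m\ge-\delta/2$. By induction, $d_{k-1}\ge1/2$ and $d_k-d_{k-1}\ge\delta d_{k-1}/k$ for $k\ge3$. Since $1+\delta/k\ge(1+1/k)^\delta$, it follows that $d_{k-1}\ge(k/3)^\delta/2\ge k^\delta/4$ for $k\ge3$. Therefore

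$$d_k-d_{k-1}\ge\frac{\delta m^{\delta-1}}4\ge\frac1{\delta m},\qquad2\le k\le m.$$

Finally, $\Gamma'=\sum_{j=1}^{m-1}m(d_{j+1}-d_j)T_j$ and $(m-1)u=\sum_{j=1}^{m-1}T_j$. Thus (4.5) holds with $c_j=m(d_{j+1}-d_j)-1/\delta\ge0$. □

**Proof of Theorem 1.** We first derive two inequalities that hold for every mixed IUQ. Let $0<\varepsilon<\varepsilon^*$ and $b>a\ge\tau$, and let $n$ run through the set in Lemma 2. By nesting, $Z_n([k])\ge N(k)/N$. Lemma 1 with $k=\lfloor\varepsilon n\rfloor$ gives

$$p_n\ge\varepsilon^b-o(1).\tag{4.6}$$

Next let $0\le u\le1-\varepsilon$ and $s=\varepsilon/(1-u)$. Let $A_n$ contain each $i\le sn$ with probability $u$, and every $i>sn$. Then $E|A_n|/n\to1-\varepsilon$. A vector in $D_{\lfloor sn\rfloor}$ has at most one entry in $A_n$ with probability $(1-u)^{m-1}(1+(m-1)u)$. Lemma 1 gives

$$p_n\le1-\Big(\frac{\varepsilon}{1-u}\Big)^b(1-u)^{m-1}(1+(m-1)u)+o(1).\tag{4.7}$$

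(i) For $m=2$ and $u=1-\varepsilon$, (4.7) reads $p_n\le(1-\varepsilon)^2+o(1)$. Combine this with (4.6) and let $b\downarrow a$.

(ii) Let $A$ consist of the last $\lfloor\varepsilon n\rfloor$ indices. By balance,

$$2e_n(A)-2e_n([n]\setminus A)=\sum_{i\in A}\deg_n(i)-\sum_{i\notin A}\deg_n(i)=2N(2\varepsilon-1+o(1)).$$

By nesting, $e_n([n]\setminus A)\ge((1-\varepsilon)^b-o(1))N$. Since $Z_n(A)=e_n(A)/N$, Lemma 1 yields $p_n\ge2\varepsilon-1+(1-\varepsilon)^b-o(1)$. Compare this with $p_n\le(1-\varepsilon)^2+o(1)$ and let $b\downarrow a$. The function $2\varepsilon-1+(1-\varepsilon)^a$ is strictly increasing, so $\varepsilon\le\varepsilon(a)$.

(iii) For $a=2$ take all pairs. For $a<2$ take the design of Lemma 4. Then $r_n\le n=o(N)$, so by (4.1) and (4.2), Lemma 3 applies to every $\varepsilon<\varepsilon(a)$ when $n$ is large. The degrees satisfy $\sum_i(\deg_n(i)/N-2/n)^2=o(1/n)$. Hence the design is balanced, and $\varepsilon^*=\varepsilon(a)$ by (ii).

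Put $t_n=\theta+x/\sqrt n$. Hoeffding's decomposition writes $H_n(t_n)-H_F(t_n)$ as $\sum_i\deg_n(i)g_{t_n}(X_i)/N$ plus a centred term with variance at most $1/N=o(1/n)$. Continuity of $H_F$ at $\theta$ implies $g_{t_n}\to g_\theta$ in $L^2(F)$. Thus

$$\sqrt n\,(H_n(t_n)-p)=xh_F(\theta)+\frac2{\sqrt n}\sum_{i=1}^ng_\theta(X_i)+o_P(1).$$

Since $\tilde\theta_n\le t_n$ if and only if $H_n(t_n)>p$, the limit law follows.

(iv) Let $k$ be the largest integer with $\binom k2\le\gamma$, and let $R=\{1,2,4,\ldots,2^{k-1}\}$. Use as lags the $\binom k2$ distinct positive differences of $R$, completed arbitrarily to $\gamma$ lags. (Difference sets of this kind are the standard example in the cosine problem of Chowla, 1965.)

For $A\subset[n]$ and $i\in\mathbb Z$, put $n_i=|A\cap(i+R)|$. At most $n+2^k$ of the $n_i$ are non-zero, their sum is $k|A|$, and $\sum_i\binom{n_i}2\le e_n(A)$. Also $2N<k(k+1)n$. With $\alpha=|A|/n$, the Cauchy–Schwarz inequality gives

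$$\frac{e_n(A)}N\ge\frac{k\alpha^2-1}{k+1}-o(1)\ge\alpha^2-\sqrt{2/\gamma}-o(1).$$

On the other hand, $e_n(A)+r_n\le\gamma|A|+n=(\alpha+1/\gamma+o(1))N$. Since $p=(1-p)^2$, Lemma 3 applies with $\varepsilon=p-2\gamma^{-1/2}$ whenever this number is positive. □

**Remark.** Without nesting, we may select each pair in $[n]$ independently with probability $\ell_n/n$, where $\ell_n\to\infty$ arbitrarily slowly. The union bound in Lemma 4 then gives $e_n(A)/N=\alpha^2+o(1)$ uniformly, and Lemma 3 gives $\varepsilon^*=1/2$ for $p=1/4$.

For (D2), alternate runs of $\lfloor\gamma/2\rfloor$ outliers with runs of $\lfloor\sqrt3\gamma/2\rfloor$ clean observations. Each period contributes $(1+\sqrt3)\gamma^2/2+O(\gamma)$ pairs, of which $3\gamma^2/8+\gamma^2/8+O(\gamma)$ are clean. So the fraction of outliers and the fraction of clean pairs both equal $(\sqrt3-1)/2+O(1/\gamma)$. Lemma 1 and (4.6) give $\varepsilon^*\le(\sqrt3-1)/2+O(1/\gamma)$.

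**Proof of Proposition 1.** Put $a_n=1/((n-1)b_{n-1})$. For large $n$ this sequence is non-increasing and lies between $c/(n\log n)$ and $C\log n/n$. Moreover, $\hat\theta_n-\hat\theta_{n-1}=a_nM_n+O(n^{-2}\log n)$.

Suppose that $p<\varepsilon$. Choose a long period $L$, and replace the first $\lfloor\varepsilon L\rfloor$ observations of each period by zero. Let $y_n$ be $p$ minus the fraction of the new pairs at step $n$ that have both entries replaced. For $L$ large, $y_n$ is eventually periodic with negative mean, and $M_n\le y_n$ whenever $\hat\theta_{n-1}\ge0$. Summation by parts gives

$$\sum_{k=j}^na_ky_k\le Ca_j-c\sum_{k=j}^na_k.$$

Hence $\hat\theta_n$ is negative infinitely often, and the heights of its excursions above zero tend to zero.

Suppose that $p\ge\varepsilon$, so that $p>(1-\varepsilon)^2$. Select the indices independently with probability $\varepsilon$. Let $y_n$ be $p$ minus the fraction of the new pairs that have no selected entry. Almost surely, the selected set has density $\varepsilon$ and the averages of $y_n$ tend to $p-(1-\varepsilon)^2>0$. Replace the selected observations by numbers that grow so fast that every new pair at step $n$ involving one of them has distance above $n$. Since $\hat\theta_n=O(\log^2n)$, we have $M_n\ge y_n$ for large $n$. Summation by parts gives $\hat\theta_n\ge c\sum_{k=n_0}^na_k-C\to\infty$. □

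**Proof of Theorem 2.** (i) Combine (4.6) and (4.7), with $u=1/(2m^2)$, and let $b\downarrow1$. This gives

$$1\ge\varepsilon\big(1+(1-u)^{m-2}(1+(m-1)u)\big)\ge\varepsilon(2+u-m^2u^2)=\varepsilon\Big(2+\frac1{4m^2}\Big),$$

which is the claim.

(ii) Let the $z_i$ be independent and uniform on $(0,1)$, and put

$$\beta_k=P\big(h(0,\ldots,0,z_{k+1},\ldots,z_m)=0\big).$$

Then $\beta_0=\beta_1=0$ and $\beta_m=1$. Let $f(u_1,\ldots,u_m)=E\beta_{\xi_1+\cdots+\xi_m}$, where the $\xi_i$ are independent Bernoulli$(u_i)$ variables. If $A_n$ is independent of $z$ and contains $i$ with probability $u_i$, the symmetry of $h$ gives $EZ_n(A_n)=N^{-1}\sum_{I\in D_n}f(u_I)$.

Since $f$ is symmetric and affine in each variable,

$$f(\tfrac12+y_1,\ldots,\tfrac12+y_m)=\sum_{J\subset[m]}\hat f_{|J|}\prod_{i\in J}y_i$$

for some numbers $\hat f_k$. The polynomial $B(u)=f(u,\ldots,u)=\sum_k\binom mk\hat f_k(u-\frac12)^k$ satisfies $B(0)=B'(0)=0$ and $B(1)=1$. It is not constant, and a single non-constant term would give $B'(0)\ne0$. So there are $1\le k<l\le m$ with $\hat f_k\hat f_l\ne0$.

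Fix $b>\tau$ and $0<s<1$. Draw $I$ uniformly from $D_n$, permute its entries at random, and let $\eta_i$ indicate that the $i$th entry is at most $sn$. Pass to a subsequence of the set in Lemma 2 along which $p_n\to p_\infty$ and the law of $(\eta_1,\ldots,\eta_m)$ converges. From now on $\eta$ has the limit law. Put $\mu_j=E\eta_1\cdots\eta_j$. By nesting,

$$1=\mu_0\ge\mu_1\ge\cdots\ge\mu_m\ge s^b.\tag{4.8}$$

Apply Lemma 1 with $u_i=\frac12+w+y(1_{i\le sn}-s)$, where $w$ and $y$ are small. Here $E|A_n|/n\to\frac12+w$. Since $\varepsilon^*=1/2$, the polynomial

$$Ef\big(\tfrac12+w+y(\eta_1-s),\ldots,\tfrac12+w+y(\eta_m-s)\big)$$

is at most $p_\infty$ for $w<0$ and at least $p_\infty$ for $w>0$. At $w=0$ it is therefore constant in $y$. Its coefficients of $y^k$ and $y^l$ vanish, so by exchangeability

$$0=E\prod_{i=1}^j(\eta_i-s)=\sum_{i=0}^j\binom ji(-s)^{j-i}\mu_i,\qquad j=k,l.$$

The case $j=k$ gives $\mu_k\le2^ms$. Since $\mu_{l-1}\le\mu_k$, the case $j=l$ then gives

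$$\mu_l\le2^m\max(s\mu_{l-1},s^2)\le4^ms^2.$$

By (4.8), $s^b\le4^ms^2$ for every $0<s<1$. Hence $b\ge2$, and so $\tau\ge2$. □

**Proof of Theorem 3.** We construct a random design in which, at every time $n$, all sets of size $n/2$ capture the same expected number of vectors. Take $m$, $\lambda$, $\Gamma$ and $c_j$ from Lemma 5.

*The design.* Given $t>0$, let $S$ have density $as^{a-1}/t^a$ on $(0,t)$. Given $S$, let $V_1,\ldots,V_{m-1}$ be independent and uniform on $(0,S)$. Let $U_1,\ldots,U_{m-1}$ be uniform on $(0,t)$, independent of each other and of everything else.

For each row of the table and each listed kernel, run an independent Poisson process on $(0,\infty)$ whose intensity is the stated weight times $t^{a-1}$. An arrival at time $t$ produces a fresh copy of the stated vector, with its entries rounded up to integers.

| vector | kernel | weight |
|---|---|---|
| $(t,U_1,\ldots,U_{m-1})$ | $\kappa_j$, $1\le j<m$ | $c_j$ |
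| $(t,V_1,\ldots,V_{m-1})$ | $\kappa_j$, $1\le j<m$, $j\ne2$ | $2/a$ |
| $(t,S,U_1,\ldots,U_{m-2})$ | $\kappa_0$ | $\lambda/a$ |
| $(U_1,V_1,\ldots,V_{m-1})$ | $\kappa_2$ | $2/a$ |

For the moment, let $D_n$ be the list of all vectors produced up to time $n$, with repetitions allowed.

*The expected counts.* Fix $A\subset[n]$, and for $0<t\le n$ put

$$\phi(t)=1_{\lceil t\rceil\in A},\qquad u(t)=\frac1t\int_0^t\phi(s)\,ds,\qquad v(t)=\frac1{t^a}\int_0^ts^{a-1}T_2(u(s))\,ds.$$

With $Y=\sum_i\phi(V_i)$ we have $P(Y\ge2)=av$. The density of $V_1$ is $\frac a{a-1}(1-(x/t)^{a-1})/t$ on $(0,t)$. Hence $au=(a-1)E\phi(V_1)+E\phi(S)$, that is,

$$\frac2aEY+\frac\lambda aE\phi(S)=\lambda u.\tag{4.9}$$

Now add up the weights times the probabilities of capture at time $t$. The first row gives $\phi\,(\Gamma'(u)-\lambda u)$, by (4.5). The second and third together give $\phi\,(\lambda u-2v)$, by (4.9) and $EY=\sum_{j\ge1}P(Y\ge j)$. The fourth gives $2uv$. So captured vectors arrive with intensity

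$$t^{a-1}\big(\phi\,(\Gamma'(u)-2v)+2uv\big).\tag{4.10}$$

Since $tu'=\phi-u$, the function $t^a(\Gamma(u)+(1-2u)v)$ has derivative

$$t^{a-1}\big(a\Gamma(u)+(\phi-u)(\Gamma'(u)-2v)+(1-2u)T_2(u)\big)$$

at non-integer $t$. By (4.4), this equals (4.10). The function is continuous and tends to zero at the origin. Thus $e_n(A)$ is Poisson distributed and, with $\alpha=|A|/n$,

$$n^{-a}Ee_n(A)=\Gamma(\alpha)+(1-2\alpha)v(n)=\Gamma(\tfrac12)+(\alpha-\tfrac12)\Lambda_n(A),\qquad\Lambda_n(A)\ge1.\tag{4.11}$$

For the last inequality, note that by (4.5) the average of $\Gamma'$ between $\alpha$ and $1/2$ is at least $\lambda/4\ge3$, while $2v\le2$.

Poisson tail bounds, a union bound over the $2^n$ sets and the Borel–Cantelli lemma show that almost surely

$$\max_{A\subset[n]}|e_n(A)-Ee_n(A)|=o(n^a),\qquad|D_n\setminus D_{n-1}|=O(n^{a-1}).\tag{4.12}$$

*Coincidences.* The densities of $U_i$, $V_i$ and $S$ are bounded by $C/t$, and $E(1/S)\le C/t$. Fix a map $\pi$ and positions $k\ne l$, and consider the probability that $i_l=\pi(i_k)$ for a vector produced at time $t$. If position $l$ holds a random entry, this probability is at most $C/t$. (Condition on the entry in position $k$, and also on $S$ if position $l$ holds some $V_i$.) If position $l$ holds $t$, it is at most $C|\pi^{-1}(\lceil t\rceil)|/t$.

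The number of vectors in $D_n$ with such a coincidence is therefore Poisson, with mean at most

$$C\int_0^nt^{a-2}\big(1+|\pi^{-1}(\lceil t\rceil)|\big)\,dt\le Cn.$$

For fixed $\eta>0$ and large $n$, it exceeds $\eta n^a$ with probability at most $\exp(-\eta n^a)$. There are $n^n$ maps, so $r_n=o(n^a)$ almost surely. Taking $\pi$ to be the identity, we see that only $o(n^a)$ vectors have two equal entries.

Consider next repeated vectors. A vector from the first three rows, produced at time $t$, can only repeat one produced after time $\lceil t\rceil-1$. The expected number of these is $O(t^{a-1})$, and the second entries agree with probability $O(1/t)$. A vector from the last row has $O(t^a)$ predecessors on average, and its first two entries take given values with probability $O(t^{-2})$. So the expected number of repetitions up to time $n$ is at most $C\int_0^nt^{2a-3}dt=O(n^{2a-2})$. Since $a<2$, Markov's inequality along $n=2^k$ and the Borel–Cantelli lemma show that their number is $o(n^a)$ almost surely.

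*Conclusion.* Fix a realization with all these properties. Delete the vectors with two equal entries and those that repeat an earlier vector. What remains is a nested design with $r_n=o(n^a)$ and $|D_n\setminus D_{n-1}|=O(n^{a-1})$. By (4.12), $n^{-a}e_n(A)$ is given by (4.11) up to a uniform error $o(1)$.

Taking $A=[n]$ gives $N/n^a\to\Gamma(1)-1/a$. Put

$$p=\frac{\Gamma(1/2)}{\Gamma(1)-1/a}.$$

By (4.11) for $A=\emptyset$ and $A=[n]$, we have $0<p<1$. If $\varepsilon<1/2$ and $|A|\le\varepsilon n$, then

$$e_n(A)+r_n\le pN-(\tfrac12-\varepsilon-o(1))n^a,\qquad e_n([n]\setminus A)\ge pN+(\tfrac12-\varepsilon-o(1))n^a.$$

Lemmas 3 and 1 now give $\varepsilon^*=1/2$. □
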